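# Bayesian Learning with Bounded Rationality: Exact Merging, Exact Equilibrium, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct payoff-independent prior beliefs under which smooth optimizers in an infinitely repeated game with perfect monitoring learn to predict each other *exactly*. One profile of priors works for every stage game, all discount factors and all payoff perturbations. It can be chosen to learn everything that any given priors learn, and it leads almost surely to subgame perfect equilibrium of the perturbed game. This removes the approximation, and the restrictions on the size and symmetry of perturbations, from the main theorem of Noguchi (2007). When perturbations vanish at a suitable polynomial rate, other priors lead to exact subgame perfect equilibrium of every unperturbed game. Finally, we locate the boundary between these results and the impossibility result of Foster and Young (2001). With logit noise $\exp(-t/(\log t)^p)$ at date $t$, priors that lead to equilibrium in almost every game exist if and only if $p>1$.

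## 1 Introduction

This paper constructs prior beliefs under which boundedly rational Bayesian players predict each other with vanishing error and learn to play exact equilibrium. The priors do not depend on payoffs or discount factors. We also determine how quickly the players may approach perfect rationality before such learning becomes impossible.

Kalai and Lehrer (1993) derive convergence to equilibrium from absolute continuity, a joint condition on the priors and the strategies they induce. Nachbar (1997, 2005) shows that optimization conflicts with learning a rich set of strategies. Foster and Young (2001) show that exact optimizers fail to predict each other in almost all games near matching pennies. The closest positive results are those of Noguchi (2007, 2015a). For each $\varepsilon>0$ he builds priors that lead to $\varepsilon$-Nash equilibrium in any stage game, provided the players maximize slightly perturbed payoffs. In the 2007 version, the priors also predict, up to a prescribed positive error, everything that given priors predict. The perturbations there are symmetric, and their admissible size depends on the game.

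Other positive results have a different scope. Norman (2022) establishes the possibility of learning for a class of games that includes coordination games, and Kang (2026) assumes absolute continuity. Leike, Taylor and Fallenstein (2016) and Wyeth, Hutter, Leike and Taylor (2025) obtain a grain of truth for the countable class of computable games. Kakade and Foster (2008) and Foster and Hart (2018, 2021) study myopic responses to calibrated forecasts and obtain approximate stage game equilibrium in most periods.

We give three improvements. The positive statements allow forward-looking players and concern almost sure limits over all dates.

First, Noguchi's merging theorem holds with error zero. The same priors serve all perturbations, and indeed all behavior that is continuous in beliefs (Theorems 1 and 2). Second, if perturbations vanish at a suitable rate, play converges to exact equilibrium of the original game, for every stage game (Theorem 3). Third, for logit noise $\kappa_t$, learning is possible in almost every game if $\log(\kappa_t/\kappa_{t+1})=o(1/\log t)$. It is impossible if this quantity is eventually at least a positive multiple of $1/\log t$ (Theorem 4).

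The constructions draw on several lines of research. Theorem 1 uses the betting argument of defensive forecasting (Vovk, Takemura and Shafer (2005)). We combine it with a fixed point over the whole game tree, an idea that also underlies reflective oracles (Fallenstein, Taylor and Christiano (2015)). That countably many approximating patterns suffice for merging is the insight of Noguchi (2015b). The priors for Theorems 3 and 4 test temporary beliefs, as in Foster and Young (2003) and Noguchi (2007). For Theorem 3 we follow a branch of perturbed equilibria (McKelvey and Palfrey (1995)) by a local search resembling safe exploration (Sui et al. (2015)). For Theorem 4 we use stochastic approximation, where steps of size $o(1/\log t)$ are classical (Benaïm (1999)). The converse uses a change of measure in the style of Chapman and Robbins (1951).

Section 2 sets up the model and Section 3 states the results. Sections 4, 5 and 6 construct and analyze the three priors. Section 7 returns to the impossibility results. Two longer proofs are in the appendices.

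## 2 The Model and Concepts

### 2.1 Basic model and notation

Players $i=1,\dots,I$, with $I\ge2$, have finite action sets $A_i$, fixed throughout. Let $A=\prod_iA_i$ and $\Pi=\prod_i\Delta(A_i)$. A stage game is a profile $u$ of functions $u_i:A\to\mathbb R$, and "almost every game" refers to Lebesgue measure. We write $u_i(\cdot,\pi_{-i})\in\mathbb R^{A_i}$ for the vector of expected payoffs against $\pi_{-i}$. The norm $\|\cdot\|$ is the maximum norm.

Dates are $t=0,1,\dots$. Before choosing the action profile $a^t$, all players observe the history $h_t\in H_t=A^t$. Let $H=\bigcup_tH_t$, and let $hg$ denote concatenation.

The set of behavior strategies of player $i$ is $\Sigma_i=\Delta(A_i)^H$. With the product topology, $\Sigma=\prod_i\Sigma_i$ is compact, convex and metrizable. A profile $\sigma$ induces a measure $\mu_\sigma$ on plays. Its continuation after $h$ is $\sigma_h(g)=\sigma(hg)$.

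### 2.2 Prior beliefs and merging

As in Kalai and Lehrer (1993) and Noguchi (2007), a prior belief of player $i$ is an element $\rho^i\in\Sigma_{-i}$. The priors we construct have the form $\rho^i=\rho_{-i}$ for a single $\rho\in\Sigma$, called a *forecast*.

**Definition 1** *The prior $\rho^i$ learns to predict $\sigma_{-i}$ with $\sigma_i$ (weakly merges) if $\|\rho^i_j(h_t)-\sigma_j(h_t)\|\to0$ for all $j\ne i$, $\mu_\sigma$-almost surely.*

Equilibrium also requires correct beliefs after deviations, so we use a stronger property.

**Definition 2** *A forecast $\rho$ is accurate for $\sigma$ if, $\mu_\sigma$-almost surely, $\|\rho(h_tg)-\sigma(h_tg)\|\to0$ for every $g\in H$.*

### 2.3 Payoffs and bounded rationality

Player $i$ has a discount factor $\delta_i\in[0,1)$. His unperturbed payoff is $V_i(\sigma)=(1-\delta_i)E_\sigma\sum_t\delta_i^tu_i(a^t)$.

A *perturbation* is a continuous concave function $v_i$ on $\Delta(A_i)$ such that, for every $y\in\mathbb R^{A_i}$, the function $\langle y,p\rangle+v_i(p)$ has a unique maximizer $B_i(y)$, which is completely mixed. This covers every bounded, smooth, strictly concave function whose gradient explodes at the boundary. The map $B_i$ is continuous, and it is unaffected by adding a constant to all coordinates. Entropy gives the *logit* response $B_i(y)[a]\propto e^{y[a]}$. Put $\operatorname{osc}v_i=\max v_i-\min v_i$.

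A *schedule* is a nonincreasing function $\kappa_i:[0,\infty)\to(0,\infty)$. After every history, player $i$ maximizes against his belief the expected discounted sum of
$$u_i(a^t)+\kappa_i(t)\,v_i(\sigma_i(h_t)).$$
The case $\kappa_i\equiv1$ is Noguchi's model, and we then call the perturbation *fixed*.

The unnormalized value $W_i$ is the unique bounded solution of
$$
\begin{aligned}
Q_i(h)[a_i]&=\sum_{a_{-i}}\rho^i(h)[a_{-i}]\big(u_i(a)+\delta_iW_i(ha)\big),\\
W_i(h_t)&=\max_p\{\langle Q_i(h_t),p\rangle+\kappa_i(t)v_i(p)\}.
\end{aligned}\tag{1}
$$
Player $i$'s *true strategy* is therefore $\sigma_i^*(h_t)=B_i(Q_i(h_t)/\kappa_i(t))$.

### 2.4 Response rules

A *response rule* of player $i$ is a continuous map $r_i:\Sigma_{-i}\to\Delta(A_i)$. He follows it if he plays $r_i(\rho^i_h)$ after each $h$.

With a fixed perturbation, (1) defines a contraction on the continuous functions of the continuation belief. Hence $\sigma_i^*$ follows a response rule. This rule is completely mixed, so by compactness all its probabilities have a common positive lower bound.

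### 2.5 Equilibrium

A profile $\sigma$ is an $\varepsilon$-Nash equilibrium if $V_i(\sigma_i',\sigma_{-i})\le V_i(\sigma)+\varepsilon$ for all $i$ and $\sigma_i'$.

**Definition 3** *Play converges to subgame perfect equilibrium of a repeated game if, $\mu_{\sigma^*}$-almost surely, every limit point of $(\sigma^*_{h_t})_t$ is a subgame perfect equilibrium of that game.*

## 3 Main Results

The first theorem is the exact version of Theorem 1 of Noguchi (2007).

**Theorem 1** *For any prior beliefs $(\tilde\rho^i)_i$ there is a forecast $\rho$ such that, for every strategy profile $\sigma$:*

*(1) if $\tilde\rho^i$ learns to predict $\sigma_{-i}$ with $\sigma_i$, then so does $\rho_{-i}$;*

*(2) if $\sigma_j(h)=r_j(\rho_{-j,h})$ for all $h$, where $r_j$ is any response rule, then $\|\rho_j(h_t)-\sigma_j(h_t)\|\to0$, $\mu_\sigma$-almost surely.*

**Theorem 2** *Let $\rho$ be as in Theorem 1. For every stage game, all discount factors and all fixed perturbations, $\rho$ is accurate for $\sigma^*$, and play converges to subgame perfect equilibrium of the perturbed game. Almost surely, for every $\varepsilon>\max_i\operatorname{osc}v_i$, the profile $\sigma^*_{h_t}$ is an $\varepsilon$-Nash equilibrium of the unperturbed game for all large $t$.*

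The priors are thus independent of $\varepsilon$, and the admissible size of the perturbations is independent of the game. The only remaining error is the perturbation itself, which we now let vanish.

Call a function *tame* if its graph is definable, with real parameters, in the real field with exponentiation. Entropy, semialgebraic functions and the schedules $(1+t)^{-a}$ are tame.

**Theorem 3** *Let $d=\sum_i(\#A_i-1)$. There is a forecast $\rho$, depending only on the action sets, with the following property. Take any stage game, any discount factors, any tame perturbations with Lipschitz maps $B_i$, and any tame schedules satisfying*
$$\kappa_i(t)\to0,\qquad \liminf_{t\to\infty}t^{1/(2d+4)}\kappa_i(t)>0.$$
*Then $\rho$ is accurate for $\sigma^*$, and $\|\rho(h_t)-\sigma^*(h_t)\|=O(t^{-1/(3d+6)})$ almost surely. Play converges to subgame perfect equilibrium of the unperturbed game.*

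For example, the players may use logit responses with different schedules $(1+t)^{-a_i}$, where $0<a_i\le1/(2d+4)$. For almost every game, much faster schedules are possible.

**Theorem 4** *Suppose all players use the entropy perturbation with a common schedule $\kappa_t=\kappa(t)\to0$. Put $\lambda_t=\log(\kappa_t/\kappa_{t+1})$.*

*(1) Suppose $\lambda_t\log t\to0$. There is a forecast, depending only on the action sets and the schedule, that is accurate for $\sigma^*$ for almost every stage game and all discount factors. In these games play converges to subgame perfect equilibrium of the unperturbed game.*

*(2) Suppose $\liminf\lambda_t\log t>0$ and $\#A_1,\#A_2\ge2$, and let all discount factors be zero. There is a nonempty open set $\mathcal O$ of stage games, each with a unique Nash equilibrium, such that the following holds for any priors $(\rho^i)_i$. For almost every game in $\mathcal O$, almost surely, $\sigma^*(h_t)$ does not converge to the equilibrium, and some player's prediction error does not tend to zero.*

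All positive statements about equilibrium follow from accuracy by the next lemma.

**Lemma 1** *Let $\bar\kappa_i=\lim_t\kappa_i(t)$. If $\rho$ is accurate for $\sigma^*$, then play converges to subgame perfect equilibrium of the game with stage payoffs $u_i+\bar\kappa_iv_i$. Almost surely, for every $\varepsilon>\max_i\bar\kappa_i\operatorname{osc}v_i$, the profile $\sigma^*_{h_t}$ is eventually an $\varepsilon$-Nash equilibrium of the unperturbed game.*

**Proof.** Fix a play on which the limits in Definition 2 hold. If $\sigma^*_{h_t}\to\bar\sigma$ along a subsequence, then $\rho_{h_t}\to\bar\sigma$ along it too. Let $\bar V_i$ be the normalized discounted payoff from $u_i+\bar\kappa_iv_i$, which is continuous on $\Sigma$. For every $g$ and $\sigma_i'$, optimality gives
$$\bar V_i(\sigma^*_{i,h_tg},\rho_{-i,h_tg})\ge\bar V_i(\sigma_i',\rho_{-i,h_tg})-2(\kappa_i(t)-\bar\kappa_i)\max|v_i|.$$
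In the limit, $\bar\sigma_g$ is a Nash equilibrium for $\bar V$, for every $g$.

The gain $\max_{\sigma_i'}V_i(\sigma_i',\sigma_{-i})-V_i(\sigma)$ is continuous in $\sigma$, and it is at most $\bar\kappa_i\operatorname{osc}v_i$ at each limit point. Compactness gives the last statement. ■

## 4 Prior Belief Formation and Exact Merging

A patient player's current action depends on the forecast at all later histories. We therefore choose the forecast at all histories simultaneously.

### 4.1 Advisers and tests

Fix a player $j$. Since $\Sigma_{-j}$ is compact and metrizable, there is a countable set $\mathcal R_j$ of response rules that is dense in the uniform norm. An *adviser* about $j$ is one of the countably many maps
$$e(\rho,h)=\tilde\rho^i_j(h)\quad(i\ne j),\qquad\qquad e(\rho,h)=r(\rho_{-j,h})\quad(r\in\mathcal R_j).$$
For fixed $h$, each is continuous in $\rho\in\Sigma$.

A *test* is a triple $(e,b,\eta)$ consisting of an adviser, an action $b\in A_j$, and $\eta\in\{\frac12,\frac13,\dots\}$. Enumerate the tests as $(e_n,b_n,\eta_n)$, $n\ge1$. Define the stake and the capital of test $n$ by
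$$w_n(\rho,h)=\max\{0,\ e_n(\rho,h)[b_n]-\rho_j(h)[b_n]-3\eta_n\}\in[0,1],$$
$$K_n(\rho,\emptyset)=1,\qquad K_n(\rho,ha)=K_n(\rho,h)\Big(1+\eta_nw_n(\rho,h)\big(\mathbf 1\{a_j=b_n\}-\rho_j(h)[b_n]\big)\Big).$$
Then $0<K_n(\rho,h_t)\le(3/2)^t$.

**Lemma 2** *There is a forecast $\rho$ such that $K_n(\rho,h)\le2^n$ for every player $j$, every test $n$ and every history $h$.*

**Proof.** Define $Z_j(\rho,h)\in\mathbb R^{A_j}$ by
$$Z_j(\rho,h)[b]=\sum_{n:\,b_n=b}2^{-n}\eta_nw_n(\rho,h)K_n(\rho,h).$$
For fixed $h$ the series converges uniformly, so it is continuous in $\rho$. Let $\Phi(\rho)_j(h)$ be the Euclidean projection of $\rho_j(h)+Z_j(\rho,h)$ onto $\Delta(A_j)$.

The map $\Phi$ is a continuous self-map of $\Sigma$, a compact convex subset of a locally convex space. By the Schauder–Tychonoff theorem it has a fixed point $\rho$. The projection inequality gives
$$\langle Z_j(\rho,h),\,p-\rho_j(h)\rangle\le0\qquad\text{for all }p\in\Delta(A_j).$$
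When $p$ is the pure action $a_j$, the left side equals $\sum_n2^{-n}(K_n(\rho,ha)-K_n(\rho,h))$. Hence $\sum_n2^{-n}K_n(\rho,h)\le1$ for all $h$. ■

Fix this $\rho$ for the rest of the section.

### 4.2 Merging

**Lemma 3** *For any profile $\sigma$ and any $j$, we have $\|\rho_j(h_t)-\sigma_j(h_t)\|\to0$, $\mu_\sigma$-almost surely on the event*
$$\inf_e\ \limsup_{t\to\infty}\|e(\rho,h_t)-\sigma_j(h_t)\|=0,\tag{2}$$
*where $e$ ranges over the advisers about $j$.*

**Proof.** Take a test $(e,b,\eta)$. Write $w_t$ and $K_t$ for its stake and capital at $h_t$, and put
$$N_T=\sum_{t<T}w_t,\qquad M_T=\sum_{t<T}w_t\big(\mathbf 1\{a_j^t=b\}-\sigma_j(h_t)[b]\big).$$
The martingale with increments $(M_{t+1}-M_t)/(1+N_{t+1})$ is bounded in $L^2$, because $\sum_tw_t^2/(1+N_{t+1})^2\le1$. By Kronecker's lemma, $M_T/N_T\to0$ almost surely on $\{N_T\to\infty\}$. Fix a play on which this implication holds for all tests.

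Suppose $\limsup_t\|e(\rho,h_t)-\sigma_j(h_t)\|<\eta$. For large $t$, a positive stake then implies $\sigma_j(h_t)[b]-\rho_j(h_t)[b]\ge2\eta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $w_t^2\le w_t$,
$$\log K_T\ge\eta M_T+2\eta^2N_T-\eta^2N_T-O(1).$$
If $N_T\to\infty$, the capital is unbounded, contrary to Lemma 2. So the stakes are summable and tend to zero. It follows that
$$\limsup_t\big(\sigma_j(h_t)[b]-\rho_j(h_t)[b]\big)\le4\eta.$$

On the event (2) this holds for every $b$ and every $\eta\in\{\frac12,\frac13,\dots\}$. Both vectors sum to one, so their difference tends to zero. ■

**Proof of Theorem 1.** In case (1), the adviser $\tilde\rho^i_j$ shows that the event (2) has probability one for each $j\ne i$. In case (2), the event contains every play, since $\mathcal R_j$ is uniformly dense. Apply Lemma 3. ■

**Proof of Theorem 2.** By Section 2.4 and Theorem 1, $X_t=\sup_{s\ge t}\|\rho(h_s)-\sigma^*(h_s)\|$ decreases to zero almost surely. For each $N$, martingale convergence gives
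$$\limsup_tE[X_t\mid h_t]\le\lim_tE[X_N\mid h_t]=X_N\quad\text{almost surely.}$$
Thus $E[X_t\mid h_t]\to0$ almost surely. If $l>0$ bounds all true action probabilities from below, then for $g\in H_k$,
$$\|\rho(h_tg)-\sigma^*(h_tg)\|\le l^{-Ik}E[X_t\mid h_t].$$
So $\rho$ is accurate, and Lemma 1 applies. ■

## 5 Convergence to Exact Equilibrium in Every Game

With vanishing perturbations, responses become ever more sensitive to beliefs, and the uniform approximation in Section 4 is no longer available. We use explicit forecasts instead.

### 5.1 Optimal strategies against slowly reacting beliefs

We first bound a player's incentive to manipulate future forecasts. Let
$$\omega_k(h)=\max_{g,g'\in H_k}\|\rho(hg)-\rho(hg')\|.$$
From now on, $\delta\in(0,1)$ is an upper bound for the discount factors.

**Lemma 4** *There is a constant $C$, depending only on $u$, such that for each $i$ and $h$ there is a number $q$ with*
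$$\|Q_i(h)-u_i(\cdot,\rho_{-i}(h))-q\mathbf 1\|\le C\sum_{k\ge1}\delta^k\omega_k(h).$$

**Proof.** Choose one $g_k\in H_k$ for each $k\ge0$. Consider the belief that the opponents play $\rho_{-i}(hg_k)$ exactly $k$ periods after $h$, whatever happens in between. Its value $\bar W_k$ at that date does not depend on the intervening history.

Let $D_k=\max_{g\in H_k}|W_i(hg)-\bar W_k|$, and let $C$ be a Lipschitz constant of $\pi\mapsto u_i(\cdot,\pi_{-i})$. By (1), $D_k\le C\omega_k(h)+\delta D_{k+1}$. The $D_k$ are bounded, so $\delta D_1\le C\sum_{k\ge1}\delta^k\omega_k(h)$. Take $q=\delta_i\bar W_1$. ■

### 5.2 Epochs and test procedure

Let $G_s\subset\Pi$ consist of the profiles whose probabilities are multiples of $1/s$. Every point of $\Pi$ is within $1/s$ of $G_s$. Put $\xi_s=s^{-1/3}$.

Epoch $s=1,2,\dots$ consists of $\#G_s$ rounds of $2s$ periods each. Its first date $T_s$ is of order $s^{d+2}$, and its length is of order $s^{d+1}$. The forecast is constant in each round.

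Let $Y_s$ be the set of points that pass a test in epoch $s$, with $Y_0=\emptyset$. Epoch $s$ maintains a list of points of $G_s$ as follows.

1. If $Y_{s-1}=\emptyset$, the initial list is $G_s$. Otherwise it consists of the points within $3/s$ of $Y_{s-1}$.
2. Each round takes as its forecast the first listed point $\pi$, in a fixed order, that has not been tested in this epoch. The point *passes* if the profile of empirical action frequencies in the *first $s$ periods* of the round is within $2\xi_s$ of $\pi$.
3. When $\pi$ passes, all points of $G_s$ within $3/s$ of $\pi$ join the list.
4. If no untested listed point remains, the remaining rounds repeat the last forecast without testing.

There are enough rounds to test every listed point. These rules define $\rho$ at every history.

### 5.3 Proof of Theorem 3

The real exponential field is o-minimal (Wilkie (1996)). We use two standard consequences (van den Dries (1998)). A tame real function of $t$ is continuously differentiable and of constant sign for all large $t$. A definable family of nonempty sets has a tame selection.

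*Step 1: A branch of fixed points.* For real $t\ge0$ define
$$F_t(\pi)=\big(B_i(u_i(\cdot,\pi_{-i})/\kappa_i(t))\big)_i.$$
By Brouwer's theorem each $F_t$ has a fixed point. The family of fixed point sets is definable. Hence there is a selection $x(t)=F_t(x(t))$ that is continuous for all large $t$.

Put $c=1/(2d+4)$ and $\beta_i=1/\kappa_i$. For some $C$, eventually $\beta_i(t)\le Ct^c$. Then eventually $0\le\beta_i'(t)\le Ct^{c-1}$. Otherwise tameness would give $\beta_i'(t)>Ct^{c-1}$ for all large $t$, and integration would contradict the bound on $\beta_i$.

Since $T_s^c$ is of order $s^{1/2}$ and the $B_i$ are Lipschitz,
$$\|F_t(\pi)-F_{t'}(\pi')\|=O(s^{-1/2})\quad\text{if }t,t'\in[T_{s-1},T_{s+1}]\text{ and }\|\pi-\pi'\|\le3/s.\tag{3}$$

*Step 2: The tests are eventually reliable.* At every history $h$ in epoch $s$, we have $\omega_k(h)=0$ for $k\le s$. In the first half of a round, the forecast stays fixed for at least $s$ more periods. In the second half, the forecast for the next round is already determined. Lemma 4 therefore gives, at *every* history $h_t$ in epoch $s$,
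$$\|\sigma^*(h_t)-F_t(\rho(h_t))\|=O(s^{1/2}\delta^s).\tag{4}$$

Consider the frequency of one action in one test. By the Azuma–Hoeffding inequality, it differs from the average of its true probabilities by more than $\xi_s/2$ with probability at most $2\exp(-s^{1/3}/8)$. Epoch $s$ has $O(s^d)$ tests, so almost surely only finitely many such deviations occur. Fix a play with this property.

By (3) and (4), for large $s$ a tested point $\pi$ passes if $\|F_{T_s}(\pi)-\pi\|\le\xi_s$. It fails if this distance exceeds $3\xi_s$.

*Step 3: $Y_s$ is nonempty for all large $s$.* Call epoch $s$ *on track* if its initial list contains a point within $1/s$ of $x(T_s)$. Suppose $s$ is large and on track.

By continuity, choose $T_s=\tau_0<\dots<\tau_m=T_{s+1}$ with $\|x(\tau_{k+1})-x(\tau_k)\|\le1/s$. Choose $\pi^k\in G_s$ within $1/s$ of $x(\tau_k)$, with $\pi^0$ on the initial list. Consecutive points $\pi^k$ are within $3/s$ of each other. By (3),
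$$\|F_{T_s}(\pi^k)-\pi^k\|=O(s^{-1/2})\le\xi_s.$$
By induction every $\pi^k$ is listed and passes. In particular $Y_s\ne\emptyset$.

A point of $G_{s+1}$ nearest to $x(T_{s+1})$ is within $1/s+1/(s+1)\le3/(s+1)$ of $\pi^m$. So epoch $s+1$ is also on track.

If $Y_{s-1}$ is empty for some large $s$, then epoch $s$ lists the whole grid and is on track. All later sets $Y_{s'}$, $s'\ge s$, are then nonempty. Thus only finitely many $Y_s$ are empty.

*Step 4: Accuracy.* By Step 3, every forecast in a late epoch $s$ is within $3/s$ of a point of $Y_{s-1}\cup Y_s$. Step 2, (3) and (4) give
$$\|\sigma^*(h_t)-\rho(h_t)\|=O(\xi_s)=O(t^{-1/(3d+6)}).$$
For fixed $g\in H_k$ and large $t$, we have $\rho(h_tg)=\rho(h_{t+k})$. By (4), $\sigma^*(h_tg)-\sigma^*(h_{t+k})\to0$. Hence $\rho$ is accurate, and Lemma 1 applies. ■

## 6 Convergence under Rapidly Vanishing Perturbations

We now prove Theorem 4 (1). The forecast must locate a point of indifference with precision comparable to $\kappa_t$, which may be almost exponentially small. We replace the grid by a search whose steps shrink faster than $\kappa_t$ until they reach its scale.

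### 6.1 Blocks

The numbers $\psi_n=\sup_{t\ge n}\max\{\kappa_t,\lambda_t\log(t+2)\}$ decrease to zero. Define
$$\epsilon_0=\tfrac12,\qquad\epsilon_{n+1}=\max\big\{\epsilon_n(1-\epsilon_n^2),\ \min(\tfrac12,\psi_{n+1}^{1/5})\big\}.$$
This sequence is nonincreasing and tends to zero. Since $\epsilon_{n+1}\ge\epsilon_n(1-\epsilon_n^2)$, we have $\sum_n\epsilon_n^2=\infty$ and $\epsilon_n=e^{-o(n)}$.

Divide time into blocks $n=0,1,\dots$ of length $\ell_n=\lceil4\epsilon_n^{-2}\log(n+2)\rceil$. Let $t_n\ge n$ be the first date of block $n$, and put $k_n=\kappa_{t_n}$. Then
$$k_n=O(\epsilon_n^5),\qquad\log(k_n/k_{n+1})=O(\epsilon_n^3),\qquad\delta^{t_n}=O(\epsilon_nk_n).\tag{5}$$
The first two bounds follow from $\psi_n=O(\epsilon_n^5)$ and $\log(k_n/k_{n+1})\le\ell_n\psi_n/\log(n+2)$. The third holds because $\epsilon_nk_n=e^{-o(t_n)}$.

Let $f_n\in\Pi$ be the profile of empirical frequencies in block $n$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely
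$$\Big\|f_n-\frac1{\ell_n}\sum_{t=t_n}^{t_{n+1}-1}\sigma^*(h_t)\Big\|\le\epsilon_n\quad\text{for all large }n.\tag{6}$$

### 6.2 Guesses and trials

Given nonempty supports $S_i\subset A_i$, let $\mathcal E$ be the space of profiles $(z_i)_i$ in which $z_i\in\mathbb R^{A_i}$ vanishes outside $S_i$ and sums to zero. Let $P$ be the orthogonal projection onto $\mathcal E$.

A *guess* $(\bar x,\bar R,M)$ consists of a rational profile $\bar x\in\Pi$, whose supports determine $\mathcal E$ and $P$, a rational $\bar R\in(0,1)$, and a rational linear map $M:\mathcal E\to\mathcal E$. Fix a sequence in which every guess occurs infinitely often.

The forecast runs one *trial* for each guess in turn, beginning in block 0. A trial that starts in block $m$ sets $x_m=\bar x$ and $R_m=\max\{\bar R,k_m\}$. Throughout block $n$ of the trial the forecast is $x_n$. At the end of the block it computes
$$x_{n+1}=x_n-\epsilon_nR_nMP(f_n-x_n),\qquad R_{n+1}=\max\{k_{n+1},(1-\epsilon_n^2)R_n\}.\tag{7}$$

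The trial is *rejected* if $x_{n+1}\notin\Pi$, or if both $R_n=k_n$ and $\|f_n-x_n\|>\epsilon_n^{1/3}$. After a rejection the forecast stays at $x_n$. The next trial starts with the first block that begins after date $2t_{n+1}$.

This waiting time controls the incentive to provoke a rejection. Let $h_t$ lie in block $n$ of a trial. No new trial can start within $t$ periods, and $\epsilon_nR_n$ is nonincreasing during the trial. Therefore
$$\|\rho(h_tg)-x_n\|=O(k\epsilon_nR_n)\qquad\text{for all }g\in H_k,\ k\le t.\tag{8}$$
By Lemma 4 and (5), for each fixed $g\in H_k$,
$$\sigma_i^*(h_tg)=B_i\left(\frac{u_i(\cdot,x_{n,-i})+O(\epsilon_nR_n)}{\kappa_{t+k}}\right).\tag{9}$$
The constant in (9) may depend on $k$ and the guess, but not on when the trial started.

### 6.3 No rejection from some period on

Let $\pi^*$ be a stage game equilibrium with supports $S_i$, and put $y(x)=P(u_i(\cdot,x_{-i}))_i$ for $x\in\pi^*+\mathcal E$. Then $y(\pi^*)=0$.

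The equilibrium is *regular* if the actions outside $S_i$ are strictly suboptimal against $\pi^*_{-i}$ and $Dy(\pi^*):\mathcal E\to\mathcal E$ is invertible. In almost every game all equilibria are regular (Harsanyi (1973)).

**Lemma 5** *Suppose the stage game has a regular equilibrium. There is a guess such that, on every play satisfying (6), a trial of this guess that starts sufficiently late is never rejected.*

**Proof.** See Appendix A. ■

If there were infinitely many rejections, this guess would be tried arbitrarily late. So almost surely some trial lasts forever.

### 6.4 Proof of Theorem 4 (1)

Fix a play satisfying (6) on which some trial lasts forever, whatever its guess. By (5) and (7), for large $n$,
$$R_{n+1}/k_{n+1}\le\max\{1,\ (1-\epsilon_n^2/2)R_n/k_n\}.$$
Since $\sum_n\epsilon_n^2=\infty$, eventually $R_n=k_n$. From then on $\|f_n-x_n\|\le\epsilon_n^{1/3}$.

The logit map is Lipschitz. It is also uniformly Lipschitz in the logarithm of the scale: for $p=B_i(\beta y)$,
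$$\left|\frac{\partial p[a]}{\partial\log\beta}\right|=p[a]\,\Big|\log p[a]-\sum_bp[b]\log p[b]\Big|\le1+\log\#A_i.$$

Let $L_n=(B_i(u_i(\cdot,x_{n,-i})/k_n))_i$. For fixed $g$ and $t$ in a late block $n$, (5) and (9) now give $\sigma^*(h_tg)=L_n+O(\epsilon_n)$. Taking $g$ empty and using (6), we obtain $L_n=f_n+O(\epsilon_n)=x_n+O(\epsilon_n^{1/3})$. With (8), this yields
$$\|\sigma^*(h_tg)-\rho(h_tg)\|=O(\epsilon_n^{1/3})\to0.$$
So $\rho$ is accurate in every game with a regular equilibrium, and Lemma 1 applies. ■

**Remark 1** All three forecasts can be made completely mixed, so that Bayes' rule applies after every history. In Sections 5 and 6, give weight $4^{-t}$ to the uniform distribution in the forecast at date $t$. The resulting error is absorbed in the estimates. In Lemma 2, project instead onto $\{p\in\Delta(A_j):p[b]\ge4^{-t}/\#A_j\text{ for all }b\}$. Total capital then grows by at most $(3/8)^t$ at date $t$ and stays bounded, which is all that Lemma 3 needs.

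## 7 Implication to Impossibility Results

Suppose that some priors learn a product of strategy sets in the sense of Nachbar (2005). By Theorem 1 (1), our priors learn it too. When Nachbar's hypotheses hold, his theorem places approximately optimal profiles outside that product. Theorem 1 (2) shows that the smooth optimal profile is predicted all the same. Noguchi (2007, Theorem 3) drew this distinction after weakening learning to approximate learning. The weakening is unnecessary.

Theorem 4 gives a quantitative form to the conflict between rationality and prediction found by Foster and Young (2001). A logit player mixes in the right proportions only if his belief locates his point of indifference to within $o(\kappa_t)$. A prior that is independent of payoffs must extract this information from his past actions. When $\lambda_t$ is at least of order $1/\log t$, the information arrives too slowly to prevent infinitely many errors. Appendix B proves this.

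If $\kappa_t=\exp(-t/(\log t)^p)$ for large $t$, then $\lambda_t\sim(\log t)^{-p}$. When at least two players have a choice of actions, priors that lead to equilibrium for almost every game and all discount factors therefore exist exactly when $p>1$.

The results have three limitations. Convergence is to the set of equilibria in the product topology. The forecast of Theorem 1 is nonconstructive, and we do not claim its property (1) for the forecasts of Theorems 3 and 4. Finally, we do not determine the fastest admissible schedule for the null set of games without a regular equilibrium.

## 8 Appendix A: Proof of Lemma 5

Let $\pi^*$ be a regular equilibrium. In this appendix $|\cdot|$ denotes Euclidean and operator norms.

### 8.1 Choice of the guess

For $z\in\mathcal E$, let $\Lambda(z)$ be the profile in which player $i$ uses only $S_i$, with probabilities proportional to $e^{z_i[a]}$. Choose $z^*\in\mathcal E$ with $\Lambda(z^*)=\pi^*$, and put
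$$\phi(z)=\Lambda(z^*+z)-\pi^*\in\mathcal E.$$

The map $\phi$ is bounded and Lipschitz, and $\phi(0)=0$. Its derivative consists of the covariance matrices of the players' actions, so it is positive definite on $\mathcal E$. In particular, $\langle z,\phi(bz)\rangle$ is nondecreasing in $b$. Hence there are $c,C>0$ with
$$\langle z,\phi(z)\rangle\ge2c|z|\min(1,|z|),\qquad|\phi(z)|\le C\min(1,|z|).$$
Set $\alpha=\min(1,c/C)$. For every linear map $K$ on $\mathcal E$ with $|K-\mathrm{Id}|\le\alpha$, and every $b\ge1$, it follows that
$$\langle z,K\phi(bz)\rangle\ge c|z|\min(1,|z|).\tag{10}$$

By regularity, we can choose a rational $M$ near $Dy(\pi^*)^{-1}$, a closed ball $U\subset\pi^*+\mathcal E$ of radius $r$ about $\pi^*$, and constants $C_0,\gamma>0$ such that, for all $x\in U$:

- $x$ belongs to $\Pi$ and has the same supports as $\pi^*$;
- $|Dy(x)M-\mathrm{Id}|\le\alpha$ and $|x-\pi^*|\le C_0|y(x)|$;
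- against $x_{-i}$, each action outside $S_i$ earns at least $\gamma$ less than each action in $S_i$.

Choose a rational $\bar R\in(0,1)$ with $C_0\bar R(1+|z^*|)\le r/2$ and $C_0\bar R\le c/4$. Finally, choose a rational $\bar x\in U$ with $|y(\bar x)|\le\bar R/2$.

### 8.2 The trial is never rejected

Let a trial of $(\bar x,\bar R,M)$ start in a late block $m$, from which (6) holds. Put
$$\zeta_n=\frac{y(x_n)-k_nz^*}{R_n}.$$
We show by induction that the trial reaches every block $n\ge m$, with
$$x_n\in U,\qquad|\zeta_n|^2\le\frac{R_n}{2\bar R}+D\epsilon_n.\tag{11}$$
The constant $D$ is chosen below. The constants in $O(\cdot)$ leading to (15) do not depend on $D$, $m$ or $n$.

For large $m$ we have $R_m=\bar R$ and $|\zeta_m|\le\frac12+o(1)$, so (11) holds at $n=m$. Take $m$ so large that $D\epsilon_m\le\frac12$, and assume (11) at $n$. Then $|\zeta_n|\le1$, and
$$|x_n-\pi^*|\le C_0(R_n|\zeta_n|+k_n|z^*|)\le r/2.\tag{12}$$
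The step in (7) has size $O(\epsilon_n)$, so $x_{n+1}\in U$.

Let $K_n$ be the average of $Dy(x)M$ over the segment from $x_n$ to $x_{n+1}$. Then $|K_n-\mathrm{Id}|\le\alpha$, and
$$y(x_{n+1})=y(x_n)-\epsilon_nR_nK_nP(f_n-x_n).$$
We also have $R_n/R_{n+1}=1+O(\epsilon_n^2)$ and $(k_n-k_{n+1})/R_{n+1}=O(\epsilon_n^3)$. Hence
$$\zeta_{n+1}=\zeta_n-\epsilon_nK_nP(f_n-x_n)+O(\epsilon_n^2).\tag{13}$$

Consider a date $t$ in block $n$, and apply (9) with $g$ empty. Actions outside the supports have probability $O(e^{-\gamma/(2k_n)})=O(\epsilon_n)$. Conditional on the supports, the players use $\Lambda((y(x_n)+O(\epsilon_nR_n))/\kappa_t)$. Since $(k_n-\kappa_t)/R_n=O(\epsilon_n^3)$, this gives
$$\sigma^*(h_t)=\pi^*+\phi(b_tz_t)+O(\epsilon_n),\qquad b_t=\frac{R_n}{\kappa_t}\ge1,\quad z_t=\zeta_n+O(\epsilon_n).\tag{14}$$

Because $\phi$ is bounded, applying (10) to $z_t$ gives $\langle\zeta_n,K_n\phi(b_tz_t)\rangle\ge c|\zeta_n|^2-O(\epsilon_n)$. Average over the block, and use (6), (12) and $|K_n|\le2$:
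$$\langle\zeta_n,K_nP(f_n-x_n)\rangle\ge(c-2C_0\bar R)|\zeta_n|^2-O(\epsilon_n)\ge\tfrac c2|\zeta_n|^2-O(\epsilon_n).$$
Squaring (13) therefore yields a constant $C_1$ such that
$$|\zeta_{n+1}|^2\le(1-c\epsilon_n)|\zeta_n|^2+C_1\epsilon_n^2.\tag{15}$$

Set $D=2C_1/c$. If $m$ is large enough that $\epsilon_m\le c/2$, the right side of (15) is at most
$$(1-c\epsilon_n)\frac{R_n}{2\bar R}+D\epsilon_n\Big(1-\frac{c\epsilon_n}2\Big)\le\frac{R_{n+1}}{2\bar R}+D\epsilon_{n+1}.$$
This proves (11) at $n+1$.

It remains to check the test in block $n$, which applies only if $R_n=k_n$. In that case (5) and (11) give $|\zeta_n|=O(\epsilon_n^{1/2})$ and $b_t\le2$. By (6), (12) and (14), $\|f_n-x_n\|=O(\epsilon_n^{1/2})$. For large $m$ this is below $\epsilon_n^{1/3}$, so the trial continues. ■

## 9 Appendix B: Proof of Theorem 4 (2)

### 9.1 Reduction to an estimation problem

Distinguish two actions for each of players 1 and 2, and one action for every other player. Let $\mathcal O$ be the set of games in which every other action is strictly dominated by a distinguished one, and strict best replies in the remaining $2\times2$ game cycle as in matching pennies.

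This set is nonempty and open, and each of its games has a unique equilibrium. In it, player 1 plays his distinguished actions $b,b'$ with probabilities $q$ and $1-q$, where $q\in(0,1)$ depends only on $u_2$.

If all prediction errors vanish on a play, every limit point of $\sigma^*(h_t)$ is a stage game equilibrium, because the players are myopic and $\kappa_t\to0$. It therefore suffices to rule out convergence of player 1's mixed action to his equilibrium mixture.

Fix the priors and $u\in\mathcal O$. For $\theta\in\mathbb R$, add $\theta$ to all of player 1's payoffs from $b$. Denote his resulting strategy by $\sigma_1^\theta$ and the law of play by $\mu_\theta$. The other players' strategies do not depend on $\theta$. The logit formula gives
$$\log\frac{\sigma_1^\theta(h_t)[b]}{\sigma_1^\theta(h_t)[b']}-\log\frac q{1-q}=\frac{\theta-\hat\theta(h_t)}{\kappa_t},$$
where the function $\hat\theta:H\to\mathbb R$ does not depend on $\theta$.

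Let $\nu(d\theta,dh_\infty)=d\theta\,\mu_\theta(dh_\infty)$. We prove that
$$\nu\{(\theta-\hat\theta(h_t))/\kappa_t\to0\}=0.\tag{16}$$
Fubini's theorem, applied to these parallel lines of games, then gives the result.

### 9.2 Likelihood estimates

Choose $c>0$ and $r_0\ge2$ with $\lambda_r\ge c/\log r$ for all $r\ge r_0$. Then
$$\kappa_t/\kappa_r\le e^{-c(t-r)/\log t}\qquad(r_0\le r\le t).\tag{17}$$
Consequently, for large $t$,
$$\sum_{r<t}(\kappa_t/\kappa_r)^2\le r_0+\frac{\log t}{2c}\le\frac{\log t}c.$$

Put $\tau=\sqrt c\,\kappa_t$. At a history $h_r$, write $p=\sigma_1^\theta(h_r)[b]$ and $x=\tau/\kappa_r$. Direct calculation gives
$$\sum_{a_1}\frac{\sigma_1^\theta(h_r)[a_1]^2}{\sigma_1^{\theta+\tau}(h_r)[a_1]}=(1-p+pe^x)(1-p+pe^{-x})\le\cosh x\le e^{x^2/2}.$$
The histories of positive probability are the same for all $\theta$. Summing over them one date at a time, we get for large $t$
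$$\sum_{h\in H_t}\frac{\mu_\theta(h)^2}{\mu_{\theta+\tau}(h)}\le\exp\Big(\frac{\tau^2}2\sum_{r<t}\kappa_r^{-2}\Big)\le\sqrt t.\tag{18}$$

Also, $|\partial_\theta\mu_\theta(h)|\le(s/\kappa_s)\mu_\theta(h)$ for $h\in H_s$. Integrating in $\theta$ gives
$$\sum_{h\in H_s}\ \sup_{|\theta|\le N}\mu_\theta(h)\le1+\frac{2Ns}{\kappa_s}.\tag{19}$$

### 9.3 Errors recur

Fix a positive integer $N$. For $t\ge N$ define the possibly empty interval
$$J(h_t)=\big\{\theta\in[-N,N]:\ |\theta-\hat\theta(h_r)|\le\tfrac13\sqrt c\,\kappa_r\ \text{ for }N\le r\le t\big\}.$$
The numbers $m_t=\nu\{\theta\in J(h_t)\}$ are at most $2N$ and decrease to a limit $m$. Every point of the event in (16) satisfies $\theta\in J(h_t)$ for some $N$ and all $t\ge N$. So it suffices to prove $m=0$.

Suppose $m>0$. For large $k$, take $s=k^2$, $t=(k+1)^2$ and $\tau=\sqrt c\,\kappa_t$. Let
$$\mathbf E=\{(\theta,h_t):\ \theta\in J(h_t),\ \theta+\tau\in J(h_s)\}.$$

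For each $h_s$, the set of $\theta\in J(h_s)$ with $\theta+\tau\notin J(h_s)$ has length at most $\tau$. Since $J(h_t)\subset J(h_s)$, (19) gives
$$\nu(\mathbf E)\ge m_t-\tau(1+2Ns/\kappa_s).$$
By (17), the subtracted term tends to zero. Hence $\nu(\mathbf E)\ge m/2$ for large $k$.

If $(\theta,h_t)\in\mathbf E$, then $\theta+\tau$ lies in $J(h_s)$. It does not lie in $J(h_t)$, which contains $\theta$ and has length at most $2\tau/3$. By translation invariance of Lebesgue measure,
$$\int\sum_{h\in H_t}\mathbf 1_{\mathbf E}(\theta,h)\,\mu_{\theta+\tau}(h)\,d\theta\le m_s-m_t.$$
The Cauchy–Schwarz inequality and (18) now yield
$$\frac{m^2}4\le\nu(\mathbf E)^2\le(m_s-m_t)\int_{-N}^N\sum_{h\in H_t}\frac{\mu_\theta(h)^2}{\mu_{\theta+\tau}(h)}\,d\theta\le2N(k+1)(m_s-m_t).$$

Thus $m_{k^2}-m_{(k+1)^2}\ge m^2/(8N(k+1))$ for all large $k$. The left sides have a finite sum, while the right sides do not. This contradiction proves (16). ■
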